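# Utility Design for Distributed Resource Allocation: A Short Proof of the Exact Price of Anarchy Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a multiagent system is controlled through its agents' utility functions, the price of anarchy certifies its performance at equilibrium. Paccagnan, Chandan and Marden determined this quantity for games with at most $n$ agents in which a resource of value $v\ge0$, shared by $j$ agents, yields welfare $v\,w(j)$, with $w$ positive, and pays each user $v\,f(j)$. For pure Nash equilibria, the price of anarchy is zero if $f(1)\le0$, and is otherwise the reciprocal of the value of a small linear program. We give a short, self-contained proof of this theorem, in primal and dual form, under the same hypotheses. One counting identity gives the performance guarantee and, applied to a symmetric game, also shows that the guarantee is tight. No potential function, compactness argument or duality theorem is needed. The linear program for the optimal $f$ follows in a few lines.

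## I. Introduction

Teams of robots, sensors or vehicles are often too large to be run from one place. Game design gives each agent a utility function that it can evaluate locally, and lets a learning rule steer the team to a Nash equilibrium. The designer then needs to know what fraction of the optimal welfare every equilibrium achieves. This fraction is the *price of anarchy* [2].

For separable resource allocation problems, Paccagnan, Chandan and Marden [1] showed that a linear program gives this fraction exactly, and that a second program gives the best utilities. The difficulty lies in exactness. The program retains only the *sum* of the agents' equilibrium conditions, and one must show that nothing is lost. We do so with a game in which the terms of this sum are all equal by symmetry, so that no individual condition has to be computed.

**Related Works.** Summing the equilibrium conditions is the basic step of Roughgarden's smoothness framework [3]. Linear programming versions are due to Nadav and Roughgarden [4] and Bilò [5]. The proof in [1] reduces to two-action games, normalizes the equilibrium welfare with the help of a positivity lemma, and applies a compactness argument. It then places resources on rings and checks the equilibrium conditions through Rosenthal's potential. The dual form requires strong duality and a four-way case analysis.

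The simplest later proof that we know is by Chandan, Paccagnan and Marden [7], [8]. It bounds the price of anarchy by a generalized smoothness argument, distinguishes cases for the constraints active at the optimum, and builds from those constraints a matching game with at most $2n$ resources. The method has since been extended to coalitions [9] and to information networks [10].

Our ingredients have precedents. The classification of resources by triples is that of [1], which credits Ward [11]. The game with one resource for each pair of sets of agents is Bilò's representative model [6], where it leads to a program of exponential size. Instances invariant under all permutations of the agents appear in [9], as $n!$ rings per triple. Worst cases made of two kinds of resources appear in [3], [7]. Our choice of multiplier is one step of Fourier–Motzkin elimination [13].

**Contributions.** The results below are essentially those of [1, Theorems 2–4]. What we contribute is the proof.

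1. We give Bilò's resources values that depend only on their triple. The identity that proves the guarantee then also proves its tightness, and the rings and their verification disappear (Theorem 1).
2. We write down optimal primal and dual solutions directly. This one step replaces the positivity lemma, the compactness argument and strong duality in [1], and the analysis of active constraints in [7], [8]. The redundant dual constraints are removed without cases (Theorem 2).
3. We derive the design program without auxiliary lemmas (Theorem 3). We also correct a side constraint in its original statement, which matters when $w(1)<1$ (Remark 2).

**Organization.** Section II sets up the model. Section III characterizes the price of anarchy, and Section IV optimizes it. The Appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$. Inequalities between vectors hold entrywise, and $\mathbf 1_\tau$ is the unit vector of coordinate $\tau$.

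## II. Model and Performance Metric

### A. Problem formulation

Fix an integer $n\ge1$ and a welfare basis function $w:[n]\to\mathbb R_{>0}$, and put $w(0)=0$. An instance has at most $n$ agents and a finite set $\mathcal R$ of resources with values $v_r\ge0$. Agent $i$ chooses an action $s_i$ from a nonempty set $\mathcal A_i\subseteq2^{\mathcal R}$. If $|s|_r$ is the number of agents using $r$ in the allocation $s=(s_i)_i$, the welfare is

$$
W(s)=\sum_{r\in\mathcal R}v_r\,w(|s|_r).
$$

### B. Local utilities and the price of anarchy

The designer chooses $f:[n]\to\mathbb R$, with no restriction on sign or monotonicity. We put $f(0)=f(n+1)=0$. Agent $i$ receives

$$
U_i(s)=\sum_{r\in s_i}v_r\,f(|s|_r).
$$

An allocation $s$ is a (pure Nash) *equilibrium* if $U_i(s)\ge U_i(t_i,s_{-i})$ for every agent $i$ and every $t_i\in\mathcal A_i$. Every such game has an equilibrium [12].

**Definition 1.** Let $\mathcal G^n_{f,w}$ be the class of these games in which $\max_tW(t)>0$, and let $\mathrm{NE}(G)$ be the set of equilibria of $G$. The price of anarchy of the class is

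$$
\mathrm{PoA}(f,w,n)=\inf_{G\in\mathcal G^n_{f,w}}\ \frac{\min_{s\in\mathrm{NE}(G)}W(s)}{\max_tW(t)} .
$$

## III. Characterizing the Price of Anarchy

### A. The primal program

A *type* is an element of

$$
\mathcal I=\{(a,x,b)\in\mathbb Z_{\ge0}^3:\ 1\le a+x+b\le n\}.
$$

Define $p,q,d\in\mathbb R^{\mathcal I}$ by setting, for $\tau=(a,x,b)$,

$$
p_\tau=w(a+x),\qquad q_\tau=w(b+x),\qquad d_\tau=a f(a+x)-b f(a+x+1).
$$

**Theorem 1 (Primal form; [1, Theorem 2]).** *Let $w\in\mathbb R^n_{>0}$ and $f\in\mathbb R^n$.*

*i) If $f(1)\le0$, the price of anarchy is zero.*

*ii) If $f(1)>0$, the program*

$$
W^\star=\max_{\theta\in\mathbb R^{\mathcal I}}\ q^\top\theta\quad\text{s.t.}\quad d^\top\theta\ge0,\quad p^\top\theta=1,\quad\theta\ge0 \tag{1}
$$

*has a finite, attained optimum, and $\mathrm{PoA}(f,w,n)=1/W^\star$.*

The proof solves (1) explicitly. It also recovers the bound of [7] on the size of a worst case instance.

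**Corollary 1.** *If $f(1)>0$, then*

$$
W^\star=\max_{\substack{\sigma,\tau\in\mathcal I\\ d_\sigma<0\le d_\tau}}\ \frac{d_\tau q_\sigma+|d_\sigma|\,q_\tau}{d_\tau p_\sigma+|d_\sigma|\,p_\tau},
$$

*and the price of anarchy is attained by a game with at most $2n$ resources.*

### B. Outline of proof

***Step 1:*** Given two allocations, sort the resources by type and let $\theta$ list the total value of each type. The two welfares are $p^\top\theta$ and $q^\top\theta$. The agents' losses from switching, one at a time, from the first allocation to the second add up to $d^\top\theta$.

***Step 2:*** Conversely, spread a given $\theta$ evenly over all ways of assigning the agents to a resource. Every agent then loses the same amount, $d^\top\theta/n$, so the summed condition is the equilibrium condition.

***Step 3:*** Take the best mixture of two types with $d^\top\theta=0$. The fact that no other such mixture is better supplies a multiplier, which proves this mixture optimal in (1).

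### C. The dual program

Let $\mathcal I_R$ consist of the $\mathcal O(n^2)$ types $(a,x,b)$ with $axb=0$ or $a+x+b=n$.

**Theorem 2 (Dual form; [1, Theorem 3]).** *Let $w\in\mathbb R^n_{>0}$ and $f\in\mathbb R^n$ with $f(1)>0$. Then $\mathrm{PoA}(f,w,n)=1/W^\star$, where*

$$
W^\star=\min_{\lambda\ge0,\ \mu\in\mathbb R}\ \mu\quad\text{s.t.}\quad q_\tau-\mu p_\tau+\lambda d_\tau\le0\quad\forall\tau\in\mathcal I_R. \tag{2}
$$

**Remark 1.** As in [7], each resource may use one of finitely many pairs $(w_k,f_k)$, here with $w_k>0$ and $f_k(1)>0$. The proofs of Theorems 1 and 2 apply unchanged once the label $k$ is attached to the types and to the resources of Step 2.

## IV. Optimizing the Price of Anarchy

In (2), the multiplier $\lambda$ only rescales $f$. Absorbing it into $f$ makes the design problem linear.

**Theorem 3 (Optimal utilities; cf. [1, Theorem 4]).** *For $w\in\mathbb R^n_{>0}$, the linear program*

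$$
\begin{aligned}
&\min_{f\in\mathbb R^n,\ \mu\in\mathbb R}\ \mu\\
&\ \text{s.t.}\ \ w(b+x)-\mu w(a+x)+af(a+x)-bf(a+x+1)\le0\quad\forall(a,x,b)\in\mathcal I_R
\end{aligned}\tag{3}
$$

*has an optimal solution. Every optimal solution $(f_{\rm opt},\mu_{\rm opt})$ satisfies*

$$
\mathrm{PoA}(f_{\rm opt},w,n)=\max_{f\in\mathbb R^n}\mathrm{PoA}(f,w,n)=1/\mu_{\rm opt}.
$$

**Remark 2.** The program in [1] also imposes $f(1)\ge1$. The type $(0,0,1)$ already forces $f(1)\ge w(1)$, so the two programs coincide when $w(1)\ge1$. This includes the normalization $w(1)=1$ used in [14]. For $w(1)<1$ the extra constraint should be dropped. With $n=1$ and $w(1)=1/2$ it forces $\mu\ge2$, although a single agent with $f(1)>0$ always acts optimally.

## V. Conclusions

For the games of Definition 1, the linear program of [1] is exact because the agents are interchangeable. In a game that treats them all alike, each equilibrium condition is a positive multiple of the sum of all of them. What remains is a program with one inequality besides its normalization and sign constraints, and it can be solved by hand.

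## Appendix

### Proof of Theorem 1

The *type* of a pair $(S,T)$ of subsets of $[n]$, not both empty, is $(|S\setminus T|,\,|S\cap T|,\,|T\setminus S|)\in\mathcal I$. Call $\theta\in\mathbb R^{\mathcal I}$ *admissible* if $\theta\ge0$ and $d^\top\theta\ge0$.

**Step 1 (From games to vectors).** Let $s,t$ be allocations of a game, and let $S_r,T_r$ be the sets of agents using $r$ in $s$ and in $t$. Ignore resources used in neither. Define the *profile* $\theta$ of $(s,t)$ by letting $\theta_\tau$ be the total value of the resources for which $(S_r,T_r)$ has type $\tau$.

The loss $\Delta_i=U_i(s)-U_i(t_i,s_{-i})$ involves only the resources that $i$ leaves or joins:

$$
\Delta_i=\sum_{r:\ i\in S_r\setminus T_r}v_rf(|S_r|)\ -\sum_{r:\ i\in T_r\setminus S_r}v_rf(|S_r|+1). \tag{4}
$$

A resource of type $(a,x,b)$ has $|S_r|=a+x$ and $|T_r|=b+x$. It occurs in the first sum for $a$ agents and in the second for $b$ agents. Hence

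$$
W(s)=p^\top\theta,\qquad W(t)=q^\top\theta,\qquad\sum_i\Delta_i=d^\top\theta. \tag{5}
$$

In particular, if $s$ is an equilibrium, then $\theta$ is admissible.

**Step 2 (From vectors to games).** Let $\theta$ be admissible. Take $n$ agents and one resource for each pair $(S,T)$ of subsets of $[n]$, not both empty. Every type $\tau$ occurs among these pairs. Divide $\theta_\tau$ equally among the pairs of type $\tau$, and give agent $i$ the two actions

$$
s_i=\{(S,T):i\in S\},\qquad t_i=\{(S,T):i\in T\}.
$$

Resource $(S,T)$ is used by $S$ in $s$ and by $T$ in $t$, so the profile of $(s,t)$ is $\theta$.

Exchanging the names of agents $i$ and $j$ permutes the resources and preserves their types, hence their values. It therefore turns expression (4) for $\Delta_i$ into the one for $\Delta_j$. Thus all the $\Delta_i$ are equal, and by (5) each is $d^\top\theta/n\ge0$. So $s$ is an equilibrium, with $W(s)=p^\top\theta$ and $W(t)=q^\top\theta$.

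Claim i) follows. If $f(1)\le0$, then $\mathbf 1_{(0,0,1)}$ is admissible, and its game has $W(s)=0<w(1)=W(t)$.

**Step 3 (Solving the program).** Assume $f(1)>0$. Below, $\sigma$ ranges over the types with $d_\sigma<0$, such as $(0,0,1)$, and $\tau$ over those with $d_\tau\ge0$, such as $(0,1,0)$. We have $p_\tau>0$, because a type with $a+x=0$ has $d=-bf(1)<0$. The vectors

$$
\theta^{\sigma\tau}=\frac{d_\tau\mathbf 1_\sigma+|d_\sigma|\,\mathbf 1_\tau}{d_\tau p_\sigma+|d_\sigma|\,p_\tau}
$$

are therefore well defined and nonnegative, with $d^\top\theta^{\sigma\tau}=0$ and $p^\top\theta^{\sigma\tau}=1$. Let $\theta^\star$ be one of them that maximizes $q^\top\theta^{\sigma\tau}$, and set

$$
\mu^\star=q^\top\theta^\star,\qquad c=q-\mu^\star p,\qquad\lambda^\star=\max_\sigma\frac{c_\sigma}{|d_\sigma|}.
$$

Taking $\tau=(0,1,0)$ gives $\mu^\star\ge1$, and taking $\sigma=(0,0,1)$ gives $\lambda^\star\ge w(1)/f(1)>0$. We claim that

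$$
c+\lambda^\star d\le0. \tag{6}
$$

At a coordinate $\sigma$, this is the definition of $\lambda^\star$. At a coordinate $\tau$, take $\sigma$ attaining $\lambda^\star$. The choice of $\theta^\star$ gives $c^\top\theta^{\sigma\tau}\le0$, that is, $d_\tau c_\sigma+|d_\sigma|c_\tau\le0$. Dividing by $|d_\sigma|$ proves (6).

Multiplying (6) by any admissible $\theta$ yields

$$
q^\top\theta\le\mu^\star\,p^\top\theta. \tag{7}
$$

So $\theta^\star$ solves (1), and $W^\star=\mu^\star$. By Step 1 and (7), $W(t)\le\mu^\star W(s)$ for every equilibrium $s$ and allocation $t$ of every game. By Step 2, the game of $\theta^\star$ has an equilibrium of welfare $1$ and an allocation of welfare $\mu^\star$. Hence $\mathrm{PoA}(f,w,n)=1/\mu^\star$. ∎

### Proof of Corollary 1

The formula is the definition of $\mu^\star$. For the smaller game, identify the agents with $\mathbb Z_n$. For each of the at most two types $\rho$ with $\theta^\star_\rho>0$, fix one pair $(S,T)$ of that type. Create $n$ resources of value $\theta^\star_\rho/n$, the $k$-th being used by $S+k$ in $s$ and by $T+k$ in $t$, and let $\mathcal A_i=\{s_i,t_i\}$.

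The profile is again $\theta^\star$, and the shift $k\mapsto k+1$ turns (4) for $\Delta_i$ into (4) for $\Delta_{i+1}$. As in Step 2, $s$ is an equilibrium, $W(s)=1$ and $W(t)=\mu^\star$. These are the rings of [1], [7], checked by symmetry. ∎

### Proof of Theorem 2

Moving a type in the direction $(1,-1,1)$ leaves $a+x$ and $b+x$ unchanged, so $q_\tau-\mu p_\tau+\lambda d_\tau$ is affine along this direction. From a type outside $\mathcal I_R$, move forward until $x=0$ or $a+x+b=n$, and backward until $a=0$ or $b=0$. Both endpoints lie in $\mathcal I_R$. An affine function that is nonpositive at both ends of a segment is nonpositive on it. Hence every feasible point of (2) satisfies $q-\mu p+\lambda d\le0$ on all of $\mathcal I$.

Multiplying this inequality by $\theta^\star$ gives $\mu^\star\le\mu$. By (6), the point $(\lambda^\star,\mu^\star)$ is feasible. So (2) has minimum $\mu^\star=1/\mathrm{PoA}(f,w,n)$. ∎

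### Proof of Theorem 3

If $f(1)>0$ and $(\lambda,\mu)$ solves (2), then $(\lambda f,\mu)$ is feasible for (3), and $\mu=1/\mathrm{PoA}(f,w,n)$. The type $(0,1,0)$ forces $\mu\ge1$ in (3). A feasible linear program with bounded objective attains its optimum [13], so (3) has an optimal solution $(f_{\rm opt},\mu_{\rm opt})$. It follows that $\mathrm{PoA}(f,w,n)\le1/\mu_{\rm opt}$ whenever $f(1)>0$. By Theorem 1 i), the same holds when $f(1)\le0$.

Conversely, the type $(0,0,1)$ forces $f_{\rm opt}(1)\ge w(1)>0$, and $(1,\mu_{\rm opt})$ is feasible for (2) with $f=f_{\rm opt}$. Theorem 2 gives $\mathrm{PoA}(f_{\rm opt},w,n)\ge1/\mu_{\rm opt}$. ∎
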